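# Minimax Kullback–Leibler Rates for the Kernel Conditional Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate at which a kernel conditional exponential family can be learned in Kullback–Leibler (KL) divergence is studied under the range condition $T_0\in\mathcal R(C^\gamma)$ of score matching. An estimator is given that never evaluates a normalizing constant and converges at rate $n^{-(2\gamma+1)/(2\gamma+2)}$ for every $\gamma>0$, with no isoperimetric assumption. This exponent is optimal, whereas no spectral regularization of score matching can guarantee an exponent above $\gamma/(\gamma+1)$. For $\gamma\ge1$, and for every $\gamma>0$ under two further conditions met by the usual Gaussian choices, the estimator attains the local minimax rate of each individual model, up to a constant factor. Under polynomial eigenvalue decay the minimax exponent is computed, and it has two regimes.

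## 1 Introduction

Conditional density models are usually judged by their log-likelihood on new data, and hence by their KL divergence from the truth. When the normalizing constant is intractable, they are trained with some other criterion. This paper asks how much accuracy in KL divergence is available for one such model, and how to obtain it without normalizing.

The model is the kernel conditional exponential family (KCEF) of Arbel and Gretton (2018), which extends the kernel exponential family studied by Sriperumbudur et al. (2017). Its natural parameter $T_0$ lies in a vector-valued reproducing kernel Hilbert space (RKHS), and is fitted by ridge-regularized score matching (Hyvärinen, 2005). Let $C$ be the covariance operator of the feature derivatives, and suppose that $T_0\in\mathcal R(C^\gamma)$ and that the kernel is bounded. Theorem 2 of Arbel and Gretton (2018) gives

$$\|T_{n,\lambda}-T_0\|=O_p\big(n^{-\min\{\frac{\gamma}{2\gamma+2},\frac14\}}\big),\qquad KL(p_{T_0}\|p_{T_{n,\lambda}})=O_p\big(n^{-\min\{\frac{\gamma}{\gamma+1},\frac12\}}\big).\tag{1}$$

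In the unconditional case, Sriperumbudur et al. (2017, Theorem 9) remove the saturation in (1) by using other spectral filters. They obtain $n^{-\gamma/(\gamma+1)}$ in KL divergence and $n^{-(2\gamma+1)/(2\gamma+2)}$ in Fisher divergence. Sutherland et al. (2018) and Zhou et al. (2020) give related guarantees for cheaper estimators. The Fisher rate transfers to KL divergence if the base density satisfies a Poincaré inequality. Without one it does not, as Theorem 4 below shows. In finite dimensions, Koehler et al. (2023) identified poor isoperimetry as a cause of the inefficiency of score matching, and Nagai and Yano (2026) construct corrections with smaller asymptotic variance.

Penalized likelihood (Gu and Qiu, 1993) is an alternative when the normalizing constant can be computed. The results of Marteau-Ferey et al. (2019) cover the KCEF. They give $n^{-1/2}$ with no range condition, and $n^{-(2r+1)/(2r+2)}$ if $T_0\in\mathcal R(V^r)$ with $r\le1/2$, with further gains under eigenvalue decay. Here $V$ is the Fisher information operator, so the hypothesis differs from that of (1).

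Optimal rates are also known for other descriptions of smoothness. Miyatake (2026) attains the minimax KL rate for smooth densities on the torus by denoising score matching. Dolera et al. (2026) prove optimal posterior contraction when $V$ is linked to a fixed Hilbert scale, and Bilodeau et al. (2023) describe conditional KL rates through empirical entropy. In our problem the smoothness scale is unknown, because $C$ depends on the law of the covariates and on $T_0$ itself. It also need not commute with $V$.

Section 2 recalls the model. Our first contribution, in Section 3, is an estimator with KL rate $n^{-(2\gamma+1)/(2\gamma+2)}$ under the assumptions used to prove (1) (Theorem 1). For every $\gamma>0$ this is faster than both $n^{-\gamma/(\gamma+1)}$ and $n^{-1/2}$.

Our second contribution is to identify the optimal rate model by model. It is determined by the singular values of $V^{1/2}C^\gamma$, and we prove matching upper and lower bounds with no assumption on how these decay (Theorems 1 and 2). We then compute the minimax exponent under polynomial decay (Theorem 3), and show that score matching alone can miss the attainable rate by a power of $n$ (Theorem 4).

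## 2 Kernel Conditional Exponential Families

### 2.1 The model and its covariance operators

Let $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^d$. Let $\mathcal H_{\mathcal Y}$ be an RKHS on $\mathcal Y$ with kernel $k$. Let $\mathcal H$ be a separable RKHS of functions $\mathcal X\to\mathcal H_{\mathcal Y}$, with feature operators $\Gamma_x:\mathcal H_{\mathcal Y}\to\mathcal H$. Write $\phi(x,y)=\Gamma_xk(y,\cdot)$, so that $T(x,y)=\langle T,\phi(x,y)\rangle$. Given a base probability density $q_0$, the KCEF consists of the conditional densities

$$p_T(y|x)=q_0(y)\,e^{T(x,y)}/Z(T_x),\qquad T\in\mathcal H .$$

We call $(k,\Gamma,q_0)$ a *model*. Observations are i.i.d., with $X\sim\pi$ and $Y|X\sim p_{T_0}(\cdot|X)$. Both $\pi$ and $T_0$ are unknown, and divergences between conditional densities are averaged over $\pi$.

All derivatives are taken in $y$. Put

$$C_{x,y}=\sum_{i=1}^d\partial_i\phi\otimes\partial_i\phi,\qquad \xi_{x,y}=\sum_{i=1}^d\big(\partial_i^2\phi+\partial_i\log q_0\;\partial_i\phi\big).$$

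With $\mathbb E_T$ the expectation under $\pi(dx)p_T(y|x)dy$, define the trace-class operators

$$C_T=\mathbb E_T\,C_{X,Y},\qquad V_T=\mathbb E_T\operatorname{Cov}_T\big(\phi(X,Y)\mid X\big).$$

We drop the subscript when $T=T_0$, and write $\|f\|_A^2=\langle f,Af\rangle$. The Fisher divergence is $J(p_{T_0}\|p_T)=\frac12\|T-T_0\|_C^2$. On bounded sets, the KL divergence is comparable to $\|T-T_0\|_V^2$ (Lemma 1).

For $\gamma,R>0$, the range condition defines the class

$$\Theta=\big\{(\pi,T):\ \|T\|\le R,\ \ T=C_T^\gamma g\text{ for some }\|g\|\le R\big\}.$$

Throughout we work under Assumptions (A1)–(A4) of Appendix A, which are those used to prove (1). Two further conditions are used only where stated:

- **(G)** $\sup_y\|\partial_ik(y,\cdot)\|<\infty$ for each $i$.
- **(P)** There is $c_P$ with $\operatorname{Var}_{q_0}f\le c_P\,\mathbb E_{q_0}\|\nabla f\|^2$ for all $f\in\mathcal H_{\mathcal Y}$.

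Every translation-invariant kernel satisfying (A1) satisfies (G). Both conditions hold for the Gaussian kernels and Gaussian base density used in the experiments of Arbel and Gretton (2018).

### 2.2 Estimation without normalization

Score matching rests on the identity

$$CT_0=-\mathbb E_{T_0}\xi_{X,Y}\tag{2}$$

(Arbel and Gretton, 2018, Theorem 3). Let $\hat C$ and $\hat\xi$ be the averages of $C_{x,y}$ and $\xi_{x,y}$ over $n$ observations. A *spectral score matching estimator* has the form $-F(\hat C)\hat\xi$ for a bounded function $F\ge0$. The estimator in (1) uses $F(t)=1/(t+\lambda)$.

A second criterion is the ranking form of noise-contrastive estimation (Gutmann and Hyvärinen, 2010; Ma and Collins, 2018). For each observation draw an independent $Y_b'\sim q_0$, and set

$$\psi_b=\phi(X_b,Y_b)-\phi(X_b,Y_b').$$

The loss is $\log(1+e^{-\langle T,\psi_b\rangle})$. With $\sigma(t)=1/(1+e^{-t})$, its gradient at $T_0$ is centred:

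$$\mathbb E\big[\sigma(-\langle T_0,\psi_b\rangle)\psi_b\big]=0.\tag{3}$$

Indeed, given $X_b=x$, the density of $(Y_b,Y_b')$ multiplied by $\sigma(-\langle T_0,\psi_b\rangle)$ is

$$\frac{q_0(y)q_0(y')}{Z(T_{0,x})}\cdot\frac{e^{T_0(x,y)+T_0(x,y')}}{e^{T_0(x,y)}+e^{T_0(x,y')}} .$$

This is symmetric in $(y,y')$, while $\psi_b$ is antisymmetric.

## 3 The corrected estimator and its optimality

Score matching confines $T_0$ to a small ellipsoid that can be computed from the data. We then fit the contrastive loss along those directions of the ellipsoid that matter for the KL divergence. To simplify notation the estimator uses $2n$ observations, which affects only constants. Set

$$\lambda=n^{-\frac1{2\gamma+2}},\qquad \eta=\begin{cases}n^{-\min\{\gamma,1/2\}}&\text{if (G) holds,}\\ n^{-\min\{\gamma,1\}/2}&\text{otherwise.}\end{cases}$$

**Step 1.** Compute $\hat C$ and $\hat\xi$ from the first $n$ observations. Let $Q$ project onto the eigenvectors of $\hat C$ with eigenvalue above $\lambda$. The centre and shape of the ellipsoid are

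$$\tilde T=-\hat C^{-1}Q\hat\xi,\qquad D=n^{-1/2}\hat C^{-1}Q+(\hat C^\gamma+\eta)(I-Q).$$

**Step 2.** Let $\hat W=\frac1n\sum_{b\le n}\psi_b\otimes\psi_b$, and let $\hat\mu_1\ge\hat\mu_2\ge\dots$ be the eigenvalues of $D\hat WD$, padded with zeros. Let $\hat m$ be the smallest minimizer of $m/n+\hat\mu_m$ over $m\ge1$, and let $\hat\rho$ be the minimum. Let $S$ be the span of the first $\hat m-1$ eigenvectors.

**Step 3.** With $\hat L(T)=\frac1n\sum_{b=n+1}^{2n}\log(1+e^{-\langle T,\psi_b\rangle})$, return

$$\hat T=\tilde T+D\hat g,\qquad \hat g=\operatorname*{argmin}_{g\in S}\ \hat L(\tilde T+Dg)+\hat\rho\|g\|^2 .$$

All vectors involved lie in the span of $\hat\xi$, the $\partial_i\phi(X_b,Y_b)$ and the $\psi_b$. The computation therefore consists of two eigendecompositions of size $O(nd)$ and one ridge logistic regression in at most $n$ variables.

To state the rates, let $s_m(A)$ be the $m$-th singular value of $A$, and put

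$$\rho_n(A)=\min_{m\ge1}\Big\{\frac mn+s_m(A)^2\Big\},\qquad r_n(T)=\rho_n\big(V_T^{1/2}C_T^\gamma\big).$$

**Theorem 1.** *Let $\gamma,R>0$. The following hold uniformly over $(\pi,T_0)\in\Theta$.*

1. *We have*
$$KL(p_{T_0}\|p_{\hat T})=O_p\big(n^{-\frac{2\gamma+1}{2\gamma+2}}\big).$$
*Moreover $\|\hat T-T_0\|=O_p(n^{-\frac{\gamma}{2\gamma+2}})$ and $J(p_{T_0}\|p_{\hat T})=O_p(n^{-\frac{2\gamma+1}{2\gamma+2}})$.*

2. *Suppose that (i) $\gamma\ge1$, or (ii) $\gamma>1/2$ and (G) holds, or (iii) (G) and (P) hold. Then*
$$KL(p_{T_0}\|p_{\hat T})=O_p\big(r_n(T_0)\big).$$

At $\gamma=1$, part 1 replaces the rate $n^{-1/2}$ of (1) by $n^{-3/4}$. The norm and Fisher rates are those known for unsaturated filters in the unconditional case. We record them to show that the correction preserves them.

Part 2 is strictly stronger at every fixed $(\pi,T_0)$. Let $v_m$ and $c_m$ be the decreasing eigenvalues of $V$ and $C$. Then $r_n(T_0)\le2m/n+v_mc_m^{2\gamma}$ for all $m$. Both eigenvalue sequences are $o(1/m)$, so $r_n(T_0)=o(n^{-(2\gamma+1)/(2\gamma+2)})$. The next theorem shows that $r_n$ cannot be improved, even on an arbitrarily small neighbourhood.

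**Theorem 2.** *Suppose that $\gamma\le1/2$, or $\gamma\ge1$, or (G) holds. Fix any $\pi$ and any $T_0=C^\gamma g_0$ with $\|T_0\|<R$, $\|g_0\|<R$ and $C\ne0$. There is $c>0$ such that, for every $\varepsilon>0$ and all large $n$,*

$$\inf_{\hat p}\ \sup_{T:\ (\pi,T)\in\Theta,\ \|T-T_0\|\le\varepsilon}\ \mathbb P_T\big(KL(p_T\|\hat p)\ge c\,r_n(T)\big)\ge\tfrac12 .$$

*The infimum is over all conditional density estimators based on $n$ observations, including those that know $\pi$. The same holds with $r_n(T_0)$ in place of $r_n(T)$.*

Under polynomial decay the rates become explicit. Let $\Theta(a,b,M)$ be the subset of $\Theta$ on which $v_j\le Mj^{-a}$ and $c_j\le Mj^{-b}$ for all $j$.

**Theorem 3.** *Let $a,b>1$, $\gamma,R>0$ and*

$$\beta=\min\Big\{\frac{a+2\gamma b}{a+2\gamma b+1},\ \frac{a+2\gamma}{a+1}\Big\}.$$

1. *Under (G), $KL(p_{T_0}\|p_{\hat T})=O_p(n^{-\beta})$ uniformly over $\Theta(a,b,M)$.*
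2. *If $b>(a+1)/2$, there are a model satisfying (A1)–(A4) and (G), and constants $M,c>0$, such that for all large $n$*
$$\inf_{\hat p}\sup_{(\pi,T)\in\Theta(a,b,M)}\mathbb P\big(KL(p_T\|\hat p)\ge cn^{-\beta}\big)\ge\tfrac38 .$$

The estimator does not use $a$ or $b$. Letting $a=b\downarrow1$ shows that the KL exponent in Theorem 1(1) is optimal for every $\gamma>0$.

The second term in $\beta$ is the smaller one exactly when $(1-2\gamma)b>a+1$. Its lower bound uses the conditional structure. A covariate value of probability about $1/n$ is likely to be absent from the sample, yet it can determine which parameters satisfy the range condition.

Finally, the improvement over (1) requires a change of estimator.

**Theorem 4.** *For all $\gamma,\varepsilon>0$ there are a model satisfying (A1)–(A4) and (G), and a pair $(\pi,T_0)$ with $T_0\in\mathcal R(C^\gamma)$, such that*

$$\liminf_{n\to\infty}\ \mathbb P\Big(\inf_{F\ge0}KL\big(p_{T_0}\|p_{-F(\hat C)\hat\xi}\big)\ge n^{-\frac{\gamma}{\gamma+1}-\varepsilon}\Big)\ge\tfrac12,$$

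*whereas $KL(p_{T_0}\|p_{\hat T})=O_p(n^{-1}\log n)$.*

Theorems 1–3 are proved in Appendix B, and Theorem 4 in Appendix D. Several ingredients are classical. Refining a pilot estimator is the idea of Le Cam's one-step method. The quantity $\rho_n$ is the order of the minimax risk over an ellipsoid in the Gaussian sequence model (Donoho et al., 1990). The spectrum of a product of non-commuting operators also governs functional linear regression (Cai and Yuan, 2012).

Two points are specific to the present problem. In the upper bound, the ellipsoid has radius $O(\lambda^\gamma)$. This shrinks the error made in estimating the Fisher information from $n^{-1}\log n$ to $o(1/n)$, so no logarithm is lost. In the lower bound, the alternatives must solve the nonlinear equation $T=C_T^\gamma g$. For $\gamma>1/2$ we construct them by a contraction argument that needs no smallness of $T_0$.

The results have some limits. As in (1), $\gamma$ is taken as known. The estimator requires samples from $q_0$, and our constants grow exponentially with $R\sup\|\phi\|$. Outside cases (i)–(iii) we prove optimality over classes of models, but not for each model separately.

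# Appendices

## A Preliminaries

### A.1 Notation

Constants hidden in $\lesssim$ and $\asymp$ depend on the model, $\gamma$, $R$ and, where present, $a,b,M$. They do not depend on $n$. Between operators, these symbols refer to the order $\preceq$. A bound $U_n=O_p(a_n)$ is uniform over $\Theta$ if

$$\lim_{t\to\infty}\limsup_n\sup_\Theta\mathbb P(|U_n|>ta_n)=0.$$

For any bounded $A$, $s_m(A)$ is the distance in operator norm from $A$ to the operators of rank below $m$. We have $s_{2m-1}(AA')\le s_m(A)s_m(A')$, and

$$\rho_n(A)\ge\tfrac1n,\qquad \rho_n(A+A')\le2\rho_n(A)+2\|A'\|^2,\qquad \rho_n(UAU')\le\max\{1,\|U\|^2\|U'\|^2\}\rho_n(A).\tag{4}$$

### A.2 Operator inequalities

We use the following standard facts about bounded positive operators $A,A'$ (Bhatia, 1997, Chapters V and X; Douglas, 1966).

- **(O1)** For $0<s\le1$, the map $A\mapsto A^s$ is monotone and concave, and $\|A^s-A'^s\|\le\|A-A'\|^s$.
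- **(O2)** For $s\ge1$ and Hilbert–Schmidt $A,A'$, $\|A^s-A'^s\|_{HS}\le s\max\{\|A\|,\|A'\|\}^{s-1}\|A-A'\|_{HS}$.
- **(O3)** For $0<s<1$ and a constant $\kappa_s$, $A^s-A'^s=\kappa_s\int_0^\infty t^s[(A'+t)^{-1}-(A+t)^{-1}]\,dt$.
- **(O4)** If $A^2\preceq c^2A'^2$, then $A=A'U$ for some $U$ with $\|U\|\le c$.

### A.3 Assumptions

The map $\phi$ is measurable, and $q_0$ is positive and continuously differentiable. In addition:

- **(A1)** $\mathcal Y$ is open with piecewise smooth boundary. The derivatives $\partial^{\alpha,\alpha}k$, $|\alpha|\le2$, exist and are continuous up to the boundary.
- **(A2)** $\sup_x\|\Gamma_x\|<\infty$ and $\sup_yk(y,y)<\infty$.
- **(A3)** $\|\partial_ik(y,\cdot)\|q_0(y)=o(\|y\|^{1-d})$ as $y$ tends to $\partial\mathcal Y$ or to infinity.
- **(A4)** $\|\partial_ik(y,\cdot)\|\in L^4(q_0)$, while $\|\partial_i^2k(y,\cdot)\|$ and $\|\partial_ik(y,\cdot)\|\partial_i\log q_0$ are in $L^2(q_0)$.

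By (A2), $B=\sup\|\phi\|$ is finite, and

$$e^{-2B\|T-T'\|}\le p_T/p_{T'}\le e^{2B\|T-T'\|}.\tag{5}$$

Hence (A3) and (A4) are equivalent to the versions in Arbel and Gretton (2018), which use the true density in place of $q_0$. Assumption (A4) is their integrability condition with exponent $\epsilon=2$, the value their proof of (1) uses. It bounds $\mathbb E_T\|C_{X,Y}\|_{HS}^2$ and $\mathbb E_T\|\xi_{X,Y}\|^2$ uniformly over $\pi$ and $\|T\|\le R$. Under (G), we write $K$ for an upper bound on $\operatorname{tr}C_{x,y}$.

## B Theorems

The lemmas used here are proved in Appendix C.

### B.1 Analysis of the estimator

**Proposition 1.** *Uniformly over $\Theta$, we have $\hat T-T_0=Df$ with $\|f\|=O_p(1)$, and*

$$KL(p_{T_0}\|p_{\hat T})=O_p(\bar\rho),\qquad \bar\rho:=\rho_n\big(V^{1/2}(\hat C^\gamma+\eta)\big).$$

*Proof.* **The ellipsoid.** We have $\eta\le\lambda^\gamma$ and $n^{-1/2}=\lambda^{\gamma+1}$. For $t>\lambda$ it follows that $n^{-1/2}/t\le\lambda^\gamma\le t^\gamma$. Therefore

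$$\|D\|\le2\lambda^\gamma,\qquad \|\hat C^{1/2}D\|^2\le4\lambda^{2\gamma+1},\qquad D=(\hat C^\gamma+\eta)U\ \text{ with }\|U\|\le1.\tag{6}$$

Put $\zeta=\hat CT_0+\hat\xi$. By (2) and (A4), $\|\zeta\|=O_p(n^{-1/2})$. Since $T_0-\tilde T=\hat C^{-1}Q\zeta+(I-Q)T_0$, we can write

$$T_0=\tilde T+Dg_*,\qquad g_*=\sqrt n\,Q\zeta+(I-Q)(\hat C^\gamma+\eta)^{-1}T_0 .$$

Lemma 4 gives $\|g_*\|=O_p(1)$.

**Equivalent norms.** Let $W=\mathbb E\,\psi_1\otimes\psi_1$ and $\hat W'=\frac1n\sum_{b>n}\psi_b\otimes\psi_b$. Define the Hilbert norm

$$N(h)^2=\|Dh\|_W^2+\hat\rho\|h\|^2,$$

which depends only on the first half of the data. Let $\tau=c_0n^{-1}\log n$, with $c_0$ a large constant. Since $\|\psi_b\|\le2B$, Lemma 2 shows that, with probability tending to one, both $\hat W+\tau$ and $\hat W'+\tau$ lie between $\frac12(W+\tau)$ and $\frac32(W+\tau)$. We work on this event.

By (6), $\tau\|D\|^2\le1/n\le\hat\rho$ for large $n$. So for all $h\in\mathcal H$ and $A\in\{\hat W,\hat W'\}$,

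$$\tfrac12N(h)^2\le\|Dh\|_A^2+\hat\rho\|h\|^2\le\tfrac32N(h)^2.\tag{7}$$

In the same way $D\hat WD\preceq\frac32DWD+\frac1{2n}$. Using $W\asymp V$ (Lemma 1), (4) and (6), we obtain

$$\hat\rho\lesssim\bar\rho.\tag{8}$$

**The gradient.** Let

$$Z=\sup\{\langle\nabla\hat L(T_0),Dh\rangle:\ h\in S,\ N(h)\le1\}.$$

Condition on the first half of the data, and take an $N$-orthonormal basis $(h_j)$ of $S$. By (3) and $0\le\sigma\le1$,

$$\mathbb EZ^2=\sum_j\mathbb E\langle\nabla\hat L(T_0),Dh_j\rangle^2\le\frac1n\sum_j\|Dh_j\|_W^2\le\frac{\hat m}n\le\hat\rho .$$

For a large constant $t$, the event $\{\|g_*\|\le t,\ Z\le t\sqrt{\hat\rho}\}$ therefore has probability as close to one as we wish. We work on this event too.

Let $\bar g$ be the orthogonal projection in $\mathcal H$ of $g_*$ onto $S$, and let $\bar T=\tilde T+D\bar g$. By (7) and the definition of $S$,

$$N(g_*-\bar g)^2\le2(\hat\mu_{\hat m}+\hat\rho)t^2\le4t^2\hat\rho.\tag{9}$$

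Since $\sigma$ is $\frac14$-Lipschitz, (7) and (9) give

$$|\langle\nabla\hat L(\bar T)-\nabla\hat L(T_0),Dh\rangle|\le\tfrac14\|D(\bar g-g_*)\|_{\hat W'}\|Dh\|_{\hat W'}\le t\sqrt{\hat\rho}\,N(h).$$

Also $2\hat\rho|\langle\bar g,h\rangle|\le2t\sqrt{\hat\rho}\,N(h)$. If $\mathcal F$ is the objective in Step 3, then

$$|\langle\nabla\mathcal F(\bar g),h\rangle|\le4t\sqrt{\hat\rho}\,N(h)\qquad\text{for all }h\in S.$$

**The curvature.** Let $\kappa=\sigma'(2B(R+1))$ and $t'=17t/\kappa$. Take $h\in S$ with $N(h)=t'\sqrt{\hat\rho}$, so that $\|h\|\le t'$. The segment from $\bar T$ to $\bar T+Dh$ stays within $2\lambda^\gamma(t+t')$ of $T_0$. For large $n$ it lies in the ball of radius $R+1$. Along it, the second derivative of $\mathcal F$ in the direction $h$ is at least

$$\kappa\|Dh\|_{\hat W'}^2+2\hat\rho\|h\|^2\ge\tfrac\kappa2N(h)^2 .$$

Consequently

$$\mathcal F(\bar g+h)-\mathcal F(\bar g)\ge-4t\sqrt{\hat\rho}\,N(h)+\tfrac\kappa4N(h)^2>0 .$$

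By convexity $N(\hat g-\bar g)\le t'\sqrt{\hat\rho}$. This also holds, trivially, if $S=\{0\}$.

With $f=\hat g-g_*$, (9) now gives $N(f)\le(t'+2t)\sqrt{\hat\rho}$. Hence $\|f\|\le t'+2t$ and $\|\hat T-T_0\|_W^2\le(t'+2t)^2\hat\rho$. Since $\|\hat T\|\le R+1$ for large $n$, Lemma 1 and (8) finish the proof. ∎

### B.2 Upper bounds

Let $\hat c_m$ be the decreasing eigenvalues of $\hat C$. The product inequality for singular values gives, for every $m\ge1$,

$$\bar\rho\le\frac{2m}n+v_m(\hat c_m^\gamma+\eta)^2.\tag{10}$$

*Proof of Theorem 1(1).* We have $v_m\le B^2/m$ and $\hat c_m\le\operatorname{tr}\hat C/m$, where $\operatorname{tr}\hat C=O_p(1)$. Taking $m=\lceil1/\lambda\rceil$ in (10) gives $\bar\rho=O_p(\lambda^{2\gamma+1})$. This is the KL bound.

The norm bound follows from $\hat T-T_0=Df$ and (6). The Fisher bound follows from

$$\|C^{1/2}D\|^2\le\|\hat C^{1/2}D\|^2+\|C-\hat C\|\,\|D\|^2=O_p(\lambda^{2\gamma+1}),$$

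where we used $\|C-\hat C\|=O_p(n^{-1/2})$ and $n^{-1/2}\le\lambda$. ∎

*Proof of Theorem 1(2).* In cases (i) and (ii) we have $\eta=n^{-1/2}$, and Lemma 3 gives $\|\hat C^\gamma+\eta-C^\gamma\|=O_p(n^{-1/2})$. By (4),

$$\bar\rho\le2r_n(T_0)+O_p(1/n)=O_p(r_n(T_0)).$$

There remains case (iii) with $\gamma\le1/2$, where $\eta=n^{-\gamma}$. Take $\tau=c_0n^{-1}\log n$ with $c_0$ large. By Lemma 2, $\hat C+\tau\preceq\frac32(C+\tau)$ with probability tending to one. Then (O1) gives

$$(\hat C^\gamma+\eta)^2\preceq4(\hat C+\tau)^{2\gamma}\preceq6(C+\tau)^{2\gamma}.$$

By (O4) and (4), $\bar\rho\le6\rho_n(V^{1/2}(C+\tau)^\gamma)$.

Let $\Pi$ be the spectral projection of $C$ on $(\tau,\infty)$. Then $(C+\tau)^\gamma\Pi=C^\gamma U$ with $\|U\|\le2^\gamma$. Condition (P) says that $V_T\preceq c_PC_T$ at $T=0$, so $V\lesssim C$ by Lemma 1. Hence

$$\|V^{1/2}(C+\tau)^\gamma(I-\Pi)\|^2\lesssim\tau^{1+2\gamma}\lesssim1/n .$$

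By (4), $\bar\rho\lesssim r_n(T_0)$. ∎

*Proof of Theorem 3(1).* Let $\Pi_m$ project onto the first $m$ eigenvectors of $C$. By Ky Fan's maximum principle,

$$m\,\hat c_{2m}\le\sum_{j>m}\hat c_j\le\operatorname{tr}\big(\hat C(I-\Pi_m)\big).$$

The right side has mean $\sum_{j>m}c_j\lesssim m^{1-b}$. So $\hat c_{2m}=O_p(m^{-b})$ along any deterministic sequence $m$. Applying (10) with $2m$ in place of $m$ gives

$$\bar\rho=O_p\big(m/n+m^{-a-2\gamma b}+\eta^2m^{-a}\big).$$

Choose $m=\lceil\max\{n^{1/(a+2\gamma b+1)},(n\eta^2)^{1/(a+1)}\}\rceil$. The last two terms are then at most $m/n$, and $m/n\asymp n^{-\beta}$. ∎

### B.3 The local lower bound

*Proof of Theorem 2.* **Directions.** Put $A=V^{1/2}C^\gamma$ and $s_j=s_j(A)$. An eigenvector of $C$ with positive eigenvalue is non-constant in $y$ for a set of $x$ of positive probability. It therefore has positive $V$-seminorm, and $A\ne0$.

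For large $n$, let $m$ be the largest integer with $s_m^2\ge m/n$. Then

$$m/n\le r_n(T_0)\le4m/n .$$

For the left inequality, use $s_j^2\ge m/n$ when $j\le m$. For the right one, evaluate the minimum at $m+1$. Since $A$ is compact, $r_n(T_0)\to0$, and so $m/n\to0$.

Let $e_j$ be the right singular vectors of $A$. Take $\Omega_m$ and $\delta_0$ from Lemma 6, and fix $0<\delta<R-\|g_0\|$ with $2\delta^2\le\delta_0$. For $\omega\in\Omega_m$ set

$$h_\omega=\frac\delta{\sqrt n}\sum_{j\le m}\frac{\omega_j}{s_j}e_j,\qquad \varrho=\delta\sqrt{m/n}.$$

Then $\|h_\omega\|\le\delta$, $\|Ah_\omega\|=\varrho$, and $\|A(h_\omega-h_{\omega'})\|\ge\varrho/\sqrt2$ for $\omega\ne\omega'$.

Any sequence of such vectors, one for each $n$, is bounded, lies in $(\ker A)^\perp$, and is mapped by $A$ to a null sequence. It therefore tends weakly to zero. Since $C^\gamma$ is compact, $\max_\omega\|C^\gamma h_\omega\|\to0$.

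We shall construct, for large $n$, parameters $T_\omega$ with

$$(\pi,T_\omega)\in\Theta,\qquad \max_\omega\|T_\omega-T_0\|\to0,\qquad \|T_\omega-T_0-C^\gamma h_\omega\|_V\le\varrho/4,\qquad r_n(T_\omega)\lesssim r_n(T_0).\tag{11}$$

Given (11), we have $\|T_\omega-T_0\|_V^2\le(5\varrho/4)^2\le\delta_0m/n$. The points $T_0$ and $T_\omega$ are at mutual $V$-distance at least $\varrho/\sqrt2-\varrho/2\ge\varrho/5$. As $\varrho^2\ge\delta^2r_n(T_0)/4$, Lemma 6 proves both forms of the theorem.

**Construction for $\gamma\le1/2$.** Let $T_\omega=C^\gamma(g_0+h_\omega)$. By (5), $C\preceq(1+o(1))C_{T_\omega}$ uniformly in $\omega$. By (O1) and (O4), $T_\omega=C_{T_\omega}^\gamma g$ with

$$\|g\|\le(1+o(1))(\|g_0\|+\delta)\le R .$$

Also $V_{T_\omega}\lesssim V$ and $C_{T_\omega}^{2\gamma}\lesssim C^{2\gamma}$. So (O4) and (4) give the last claim of (11). The other claims are immediate.

**Construction for $\gamma>1/2$.** By Lemma 5 there is $\Lambda>0$ such that

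$$\|C_T^\gamma-C_{T'}^\gamma\|\le\Lambda\|T-T'\|_V\qquad\text{whenever }\|T\|,\|T'\|\le R.\tag{12}$$

By (5), all the operators $C_T$ have the same kernel. Let $\mathcal H_0$ be its orthogonal complement. Since $V^{1/2}$ is compact, we can fix $\theta>0$ so small that the spectral projection $\Pi$ of $C$ on $(\theta,\infty)$ satisfies

$$\|(I-\Pi)w\|_V\le\frac{\|w\|}{8\Lambda R}\qquad\text{for all }w\in\mathcal H_0.\tag{13}$$

Fix $\omega$. On the closed ball $\mathcal B=\{w\in\mathcal H_0:\|w\|\le2\Lambda R\varrho\}$ define

$$T(w)=T_0+C^\gamma h_\omega+(I-\Pi)w,\qquad g(w)=g_0+h_\omega-C^{-\gamma}\Pi w,\qquad \Phi(w)=\big(C_{T(w)}^\gamma-C^\gamma\big)g(w).$$

As $\theta$ is fixed and $\varrho\to0$, we have $\|T(w)\|\le R$ and $\|g(w)\|\le R$ for large $n$, uniformly in $\omega$ and $w$. By (13), $\|(I-\Pi)w\|_V\le\varrho/4$, so $\|T(w)-T_0\|_V\le5\varrho/4$. Then (12) shows that $\Phi$ maps $\mathcal B$ into itself.

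Next, write

$$\Phi(w)-\Phi(w')=\big(C_{T(w)}^\gamma-C_{T(w')}^\gamma\big)g(w)+\big(C_{T(w')}^\gamma-C^\gamma\big)\big(g(w)-g(w')\big).$$

By (12) and (13), its norm is at most $(\frac18+\frac54\Lambda\varrho\theta^{-\gamma})\|w-w'\|$. For large $n$, $\Phi$ is thus a contraction and has a fixed point $w$. At this point

$$C_{T(w)}^\gamma g(w)=C^\gamma g(w)+w=T_0+C^\gamma h_\omega-\Pi w+w=T(w).$$

So $T_\omega=T(w)$ satisfies the first three claims of (11). The last follows from (4), $V_{T_\omega}\lesssim V$ and $\|C_{T_\omega}^\gamma-C^\gamma\|\le\frac54\Lambda\varrho$. ∎

### B.4 The lower bound under polynomial decay

*Proof of Theorem 3(2).* **The model.** We apply Lemma 7 with $f_j(y)=j^{-b/2}\alpha_j^{-1}\sin(\alpha_jy)$.

- If $b\le a$, take $\nu=1$ and $\alpha_j=j^{(a-b)/2}$. The squared supremum norms of $f_j,f_j',f_j''$ are $j^{-a}$, $j^{-b}$ and $j^{a-2b}$. All three are summable.
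- If $b>a$, take $\alpha_j=j^{-(b-a)/(2-\nu)}$. The three squared norms are at most $j^{-b+2(b-a)/(2-\nu)}$, which is summable for small $\nu$.

In both cases (15) gives $\operatorname{Var}_{q_0}f_j\asymp j^{-a}$ and $\mathbb E_{q_0}(f_j')^2\asymp j^{-b}$.

Let $(e_j)$ now be the standard basis of $\ell^2$. For $m\ge1$ and $\omega\in\{\pm1\}^m$, put $z_\omega=m^{-1/2}\sum_{j\le m}\omega_je_{m+j}$. Assign distinct integers $x_\omega\ge2$ to these countably many sign vectors, and let $\mathcal X$ be the union of $(0,1)$ and the points $x_\omega$. With $u_j$ the Rademacher functions on $(0,1)$, define for $\theta\in\ell^2$

$$T_\theta(x,y)=\sum_j\theta_ju_j(x)f_j(y)\quad(0<x<1),\qquad T_\theta(x_\omega,y)=\langle\theta,z_\omega\rangle f_1(y).$$

The map $\theta\mapsto T_\theta$ is injective, and we identify $\mathcal H$ with $\ell^2$.

**The first exponent.** Let $\pi_0$ be uniform on $(0,1)$. At $(\pi_0,0)$, orthonormality of the $u_j$ makes $V$ and $C$ diagonal, with entries of order $j^{-a}$ and $j^{-b}$. By Lemma 1, the eigenvalue bounds hold for all $\|T\|\le R$ once $M$ is large. Moreover

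$$r_n(0)\asymp n^{-\frac{a+2\gamma b}{a+2\gamma b+1}},$$

and Theorem 2 gives this lower bound. If $\gamma\ge1/2$ the proof is complete.

**The second exponent.** Let $\gamma<1/2$ and $m=\lceil n^{(1-2\gamma)/(a+1)}\rceil$. For $\omega\in\Omega_m$ and a small constant $\delta$, set

$$T^\omega=\delta n^{-\gamma}z_\omega,\qquad \pi_\omega=\Big(1-\frac1{4n}\Big)\pi_0+\frac1{4n}\,\mathrm{Dirac}(x_\omega).$$

At $(\pi_\omega,T^\omega)$, the atom alone gives $C\succeq(c'/n)\,z_\omega\otimes z_\omega$, with $c'>0$ independent of $\delta\le R$. By (O1) and (O4), $T^\omega=C^\gamma g$ with $\|g\|\le\delta c'^{-\gamma}$. The atom contributes to each of $V$ and $C$ an operator of rank one and bounded norm. This shifts the eigenvalue bounds by at most one index. Hence $(\pi_\omega,T^\omega)\in\Theta(a,b,M)$ for small $\delta$ and large $M$.

In the $V$-seminorm of $(\pi_0,0)$, all squared distances among the points $0$ and $T^\omega$ are of order $\delta^2n^{-2\gamma}m^{-a}\asymp\delta^2m/n$. Fix $\delta$ small enough for Lemma 6 to apply with covariate law $\pi_0$. For any estimator, one of these parameters then has $\pi_0$-averaged KL error at least $c''m/n$ with probability at least $1/2$.

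If that parameter is $0$, we are done, since $(\pi_0,0)$ is in the class. If it is $T^\omega$, replace $\pi_0$ by $\pi_\omega$. The KL error is multiplied by at least $3/4$. The probability of any event is multiplied by at least $(1-\frac1{4n})^n\ge3/4$. Since $m/n\asymp n^{-(a+2\gamma)/(a+1)}$, the result follows. ∎

## C Auxiliary results

**Lemma 1.** *Let $\|T\|,\|T'\|\le R+1$, and let $\pi$ be arbitrary. Then $C_T\asymp C_{T'}$ and $V_T\asymp V_{T'}$. The KL, squared Hellinger and $\chi^2$ divergences between $p_T$ and $p_{T'}$ are all $\asymp\|T-T'\|_{V_T}^2$. Also $W=\mathbb E\,\psi_1\otimes\psi_1$ satisfies $W\asymp V$ when $\|T_0\|\le R$.*

*Proof.* The first two claims follow from (5) and $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$. Taylor's formula for the log-partition function gives

$$KL(p_T\|p_{T'})=\int_0^1(1-t)\,\|T'-T\|^2_{V_{T+t(T'-T)}}\,dt\asymp\|T-T'\|_{V_T}^2 .$$

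By (5), the ratio $r=p_{T'}/p_T$ lies in a fixed compact subset of $(0,\infty)$. On that set $r-1-\log r$, $(\sqrt r-1)^2$ and $(r-1)^2$ are comparable. Their expectations under $p_T$ are the three divergences.

Finally, $\|f\|_W^2=\mathbb E(f(X,Y)-f(X,Y'))^2$ with $Y'\sim q_0$. Replacing $q_0$ by $p_{T_0}(\cdot|X)$ changes this by a bounded factor and yields $2\|f\|_V^2$. ∎

**Lemma 2.** *Let $A_1,\dots,A_n$ be i.i.d. positive operators of trace at most $K$, with mean $A$ and average $\hat A$. Put $\Delta(t)=\|(A+t)^{-1/2}(\hat A-A)(A+t)^{-1/2}\|$. For $0<t\le K$ and $0<u\le1$,*

$$\mathbb P(\Delta(t)>u)\le\frac{16K}t\exp\Big(-\frac{3ntu^2}{8K}\Big).$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). It states that for independent centred symmetric matrices $Z_b$ with $\|Z_b\|\le\ell$ and $\sum_b\mathbb EZ_b^2\preceq U$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_bZ_b\Big)\ge u\Big)\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{u^2/2}{\|U\|+\ell u/3}\Big)\qquad\text{if }u\ge\|U\|^{1/2}+\ell/3 .$$

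In finite dimensions, take $Z_b=\pm n^{-1}(A+t)^{-1/2}(A_b-A)(A+t)^{-1/2}$ and $\ell=K/(nt)$. Then $\sum_b\mathbb EZ_b^2\preceq\ell A(A+t)^{-1}$. Let $U$ be this matrix with its largest eigenvalue raised to $\ell$. Then $\|U\|=\ell$ and $\operatorname{tr}U/\|U\|\le2K/t$. Adding the bounds for the two signs proves the claim when $u\ge\sqrt\ell+\ell/3$. For smaller $u\le1$ we have $u^2\le16\ell/9$, and the claimed bound exceeds one.

In infinite dimensions, compress the $A_b$ to an increasing sequence of finite-dimensional subspaces with dense union. The compressions converge in norm, and Fatou's lemma applies. ∎

**Lemma 3.** *Uniformly over $\Theta$, $\|\hat C^\gamma-C^\gamma\|=O_p(n^{-\min\{\gamma,1\}/2})$. If (G) holds and $\gamma>1/2$, then $\|\hat C^\gamma-C^\gamma\|=O_p(n^{-1/2})$.*

*Proof.* By (A4), $\mathbb E\|\hat C-C\|_{HS}^2\lesssim1/n$. The first claim follows from (O1) and (O2).

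For the second, we may assume $1/2<\gamma<1$. Let $E_t=\|(\hat C+t)^{-1}-(C+t)^{-1}\|$, and take $\Delta(t)$ from Lemma 2 with $A=C$. Always $E_t\le1/t$. If $\Delta(t)\le1/2$, a Neumann series gives $E_t\le2\Delta(t)/t$. Thus $E_t\le\frac2t\min\{1,\Delta(t)\}$, and integrating the tail bound of Lemma 2 yields

$$\mathbb EE_t\lesssim n^{-1/2}t^{-3/2}\sqrt{\log(16K/t)}\qquad(0<t\le K).$$

For $t>K$, the resolvent identity gives $\mathbb EE_t\le t^{-2}\mathbb E\|\hat C-C\|\lesssim n^{-1/2}t^{-2}$. Both bounds are integrable against $t^\gamma dt$ on their ranges, so (O3) proves the claim. ∎

**Lemma 4.** *Uniformly over $\Theta$, $\|(\hat C^\gamma+\eta)^{-1}T_0\|=O_p(1)$.*

*Proof.* Write $T_0=\hat C^\gamma g_0+(C^\gamma-\hat C^\gamma)g_0$ with $\|g_0\|\le R$. The norm is then at most $R(1+\|C^\gamma-\hat C^\gamma\|/\eta)$. By Lemma 3 this suffices, except when (G) holds and $\gamma\le1/2$.

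In that case $\eta=n^{-\gamma}$. We use a bound in expectation, in the spirit of Mourtada and Rosasco (2022). Let $t=1/n$, $h\in\mathcal H$ and $f=(C+t)h$. Since $f=(\hat C+t)h+(C-\hat C)h$,

$$\langle f,(\hat C+t)^{-1}f\rangle\le\langle h,(\hat C+t)h\rangle+2\langle h,(C-\hat C)h\rangle+t^{-1}\|(C-\hat C)h\|^2 .$$

The middle term is centred. The last has mean at most $\mathbb E\|C_{X,Y}h\|^2\le K\langle h,Ch\rangle$. Hence

$$\mathbb E(\hat C+t)^{-1}\preceq(1+K)(C+t)^{-1}.\tag{14}$$

By (O1) and Jensen's inequality, $\mathbb E(\hat C+t)^{-2\gamma}\preceq(1+K)^{2\gamma}(C+t)^{-2\gamma}$. Since $(\hat C^\gamma+t^\gamma)^{-2}\preceq(\hat C+t)^{-2\gamma}$, we conclude that

$$\mathbb E\|(\hat C^\gamma+\eta)^{-1}T_0\|^2\le(1+K)^{2\gamma}R^2 .\qquad∎$$

**Lemma 5.** *Suppose that $\gamma\ge1$, or that $\gamma>1/2$ and (G) holds. Then $\|C_T^\gamma-C_{T'}^\gamma\|\lesssim\|T-T'\|_V$ whenever $T,T',T_0$ have norm at most $R$.*

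*Proof.* Let $r=p_{T'}/p_T$ and $\chi^2=\mathbb E_T(r-1)^2$. By Lemma 1, $\chi\lesssim\|T-T'\|_V$. We have $C_T-C_{T'}=\mathbb E_T[(1-r)C_{X,Y}]$. The Cauchy–Schwarz inequality gives $\|C_T-C_{T'}\|_{HS}\lesssim\chi$, and (O2) settles the case $\gamma\ge1$.

Now let $1/2<\gamma<1$. Under (G), $|\langle f,C_{x,y}h\rangle|\le\sqrt K\|f\|_{C_{x,y}}\|h\|$. Therefore

$$|\langle f,(C_T-C_{T'})h\rangle|\le\chi\sqrt K\,\|f\|_{C_T}\|h\| .$$

By the resolvent identity,

$$\|(C_{T'}+t)^{-1}-(C_T+t)^{-1}\|\le\chi\sqrt K\,\|C_T^{1/2}(C_T+t)^{-1}\|\,t^{-1}\lesssim\chi\min\{t^{-3/2},t^{-2}\}.$$

This is integrable against $t^\gamma dt$, and (O3) applies. ∎

**Lemma 6.** *For each $m\ge1$ there is $\Omega_m\subseteq\{\pm1\}^m$ with $|\Omega_m|\ge\max\{2,2^{m/8}\}$ and mutual Hamming distances at least $m/8$. There are also $\delta_0,c>0$, depending only on $B$ and $R$, with the following property.*

*Fix $\pi$. Suppose that $T_0$ and $T_\omega$, $\omega\in\Omega_m$, have norm at most $R$, are at mutual $V$-distance at least $s$, and satisfy $\|T_\omega-T_0\|_V^2\le\delta_0m/n$. Then for every estimator $\hat p$ based on $n$ observations, one of these parameters $T$ satisfies*

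$$\mathbb P_T\big(KL(p_T\|\hat p)\ge cs^2\big)\ge\tfrac12 .$$

*Proof.* For $m\ge8$, the set $\Omega_m$ is given by the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9). For $m<8$, take two opposite vectors.

Theorem 2.5 of Tsybakov (2009) concerns hypotheses $P_0,\dots,P_N$, $N\ge2$, whose parameters are at mutual distance at least $2s'$. If $N^{-1}\sum_jKL(P_j\|P_0)\le\alpha\log N$ with $0<\alpha<1/8$, then under one of the hypotheses any given estimator errs by at least $s'$ with probability at least

$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2\alpha-\sqrt{2\alpha/\log N}\Big).$$

For $\alpha=10^{-3}$ this exceeds $1/2$. Apply the theorem with the Hellinger distance between the joint laws of $(X,Y)$. By Lemma 1, the separation is $\gtrsim s$ and the $n$-sample divergences are $\lesssim\delta_0m$. For small $\delta_0$ they are at most $10^{-3}\log|\Omega_m|$. The claim follows because KL divergence dominates squared Hellinger distance. ∎

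**Lemma 7.** *Let $\mathcal Y=\mathbb R$ and $q_0(y)\propto(1+y^2)^{-(1+\nu)/2}$, with $0<\nu<2$. Let $f_j$ be smooth functions with*

$$\sum_j\big(\|f_j\|_\infty^2+\|f_j'\|_\infty^2+\|f_j''\|_\infty^2\big)<\infty .$$

*Let $(U_x)$ be a measurable, uniformly bounded family of operators on $\ell^2$. Suppose that $\theta\mapsto T_\theta$, where $T_\theta(x,y)=\sum_j(U_x\theta)_jf_j(y)$, is injective. Then $\mathcal H=\{T_\theta\}$ with the norm of $\ell^2$, together with $k(y,y')=\sum_jf_j(y)f_j(y')$, is a model satisfying (A1)–(A4) and (G). Moreover, uniformly in $\alpha>0$,*

$$\operatorname{Var}_{q_0}\sin(\alpha Y)\asymp\min\{1,\alpha^\nu\},\qquad \mathbb E_{q_0}\cos^2(\alpha Y)\asymp1.\tag{15}$$

*Proof.* The series for $k$, and for its derivatives of order at most two in each variable, converge uniformly. We have $\|\sum_jt_jf_j\|_{\mathcal H_{\mathcal Y}}\le\|t\|_{\ell^2}$. So evaluation at $x$ is a bounded map $\mathcal H\to\mathcal H_{\mathcal Y}$, and $\|\Gamma_x\|\le\|U_x\|$. The remaining assumptions hold because $q_0$ vanishes at infinity and $(\log q_0)'$ is bounded.

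By symmetry, $\sin(\alpha Y)$ is centred. Both quantities in (15) are positive and continuous in $\alpha$, and both tend to $1/2$ as $\alpha\to\infty$. As $\alpha\to0$ the second tends to one. The first then lies between constant multiples of $\mathbb P(1\le\alpha|Y|\le2)$ and $\mathbb E\min\{1,\alpha^2Y^2\}$, each of which is of order $\alpha^\nu$. ∎

## D A slow instance for spectral score matching

The example pairs a slowly varying function, which is costly in KL divergence, with a small fast oscillation, which makes $\hat\xi$ noisy. It is an infinite-dimensional counterpart of the isoperimetric obstruction of Koehler et al. (2023).

*Proof of Theorem 4.* **The model.** Fix $0<\nu<\min\{2,\varepsilon\}$. Let $\mathcal X=\{1,2,\dots\}$, $\pi(j)\propto j^{-2}$ and $\alpha_j=2^{-j}$. Apply Lemma 7 with

$$T_\theta(j,y)=\theta_jf_j(y),\qquad f_j(y)=j^{-1}\big[\sin(\alpha_jy)+\alpha_j^2\sin(y/\alpha_j)\big].$$

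The derivatives are

$$f_j'=j^{-1}\alpha_j\big[\cos(\alpha_jy)+\cos(y/\alpha_j)\big],\qquad f_j''=-j^{-1}\big[\alpha_j^2\sin(\alpha_jy)+\sin(y/\alpha_j)\big].$$

Let $T_0$ have coordinates $\theta_j=j^{-1}(j^{-4}\alpha_j^2)^\gamma$. The operators $C$, $\hat C$ and $V$ are diagonal. Under $q_0$, the mean square of the bracket in $f_j'$ is positive and tends to $3/2$. Together with (5) and (15), this gives

$$C_{jj}\asymp j^{-4}\alpha_j^2,\qquad V_{jj}\asymp j^{-4}\alpha_j^\nu .$$

Since $\theta_j/C_{jj}^\gamma\asymp1/j$, we have $T_0\in\mathcal R(C^\gamma)$. Also $v_m\lesssim2^{-\nu m}$. Proposition 1 and (10), with $m=\lceil\nu^{-1}\log_2n\rceil$, give $KL(p_{T_0}\|p_{\hat T})=O_p(n^{-1}\log n)$.

**A sign error.** Let $j=j_n$ be the smallest index with $\alpha_j^2\le n^{-1/(2\gamma+2)}$, so that $j\asymp\log n$. The coordinate $\hat\xi_j$ is an average of $n$ independent copies of

$$\mathbf 1\{X=j\}\,\big(f_j''+f_j'\,(\log q_0)'\big)(Y)=-j^{-1}\mathbf 1\{X=j\}\big[\sin(Y/\alpha_j)+O(\alpha_j)\big].$$

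This variable is $O(1/j)$. Its mean is $-C_{jj}\theta_j$ by (2), and its variance is of order $j^{-4}$ for large $j$. The absolute mean of $\hat\xi_j$, divided by its standard deviation, is therefore

$$\lesssim\sqrt n\,j^2\,C_{jj}\theta_j\lesssim j^{-3-4\gamma}\to0 .$$

The Berry–Esseen error is $O(j/\sqrt n)\to0$. Hence $\mathbb P(\hat\xi_j>0)\to1/2$.

**Its cost.** On the event $\hat\xi_j>0$, for every $F\ge0$, the $j$-th coordinate of $-F(\hat C)\hat\xi$ is $-F(\hat C_{jj})\hat\xi_j\le0$. The KL divergence at $X=j$ is a convex function of this coordinate, minimized at $\theta_j>0$. It is thus at least its value at zero. By Lemma 1,

$$KL\big(p_{T_0}\|p_{-F(\hat C)\hat\xi}\big)\gtrsim V_{jj}\theta_j^2\asymp j^{-6-8\gamma}\alpha_j^{4\gamma+\nu}\asymp(\log n)^{-6-8\gamma}\,n^{-\frac{\gamma}{\gamma+1}-\frac{\nu}{4\gamma+4}} .$$

Since $\nu<\varepsilon$, the divergence is at least $n^{-\gamma/(\gamma+1)-\varepsilon}$ for large $n$. ∎
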